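# An elementary proof of the uniform law of large numbers for set-valued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the uniform Law of Large Numbers (LLN) of Shapiro and Xu. The law concerns iid samples of an integrably bounded random multifunction on a compact metric space, with compact values in $\mathbb{R}^n$, that is almost surely upper semicontinuous at each point. It allows a fixed positive tolerance in the argument. As in the original proof, certain local suprema are taken to be measurable. The only limit theorem for samples that we use is the classical strong LLN. A single covering argument gives both halves of the result, and the Artstein–Vitale theorem, on which the original proof rests, comes out as a special case.

*Keywords:* Random sets; Set-valued mappings; Uniform LLN; Graphical convergence; Sample average approximation

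## 1. Introduction

The uniform LLN of Shapiro and Xu [10, Theorem 2] says that the sample average and the expectation of an upper semicontinuous, integrably bounded random multifunction approximate each other uniformly on a compact space, provided the argument may be moved by a fixed distance $r>0$. Tian and Royset [13] showed that one cannot take $r=0$ in general; see Terán [12] for a positive result under a separability condition. Norkin and Wets [8] proved an LLN for the graphs of such multifunctions and related it to the formulation with $r>0$. Le [6] used support functions to obtain one-sided convergence of graphs for convex valued, jointly outer semicontinuous integrands.

To our knowledge, the existing proofs of the two-sided law take an LLN for random sets, or for Banach space valued variables, as an input. The proof in [10] first establishes semicontinuity of the expectation. It then runs two covering arguments, each ending with the Artstein–Vitale theorem [2]. That theorem was in turn derived from an embedding of convex sets in a function space, the LLN in Banach spaces, and the Shapley–Folkman theorem.

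In this paper we dispense with all of these tools by testing the graph of the expectation one point at a time. A point off the graph is witnessed by one integrable random variable, which comes from a separating hyperplane. A point on the graph is witnessed by one integrable random vector, a selection. The classical LLN carries either witness over to the sample, and one finite cover finishes the proof. Semicontinuity of the expectation is a by-product.

The ingredients have precedents. The formulation by graphs is due to Norkin and Wets [8], and testing set convergence on neighborhoods is the hit-and-miss principle [9, Theorem 4.5]. Selections and separating functionals are familiar from LLNs for a single random set (cf. [1,5]). Majorizing over a small ball goes back to Wald [14], and the local supremum that we use is the one in [10]. Sequential rounding of points of convex hulls appears in Starr [11]. Our rounding rule is of the kind used by Blackwell [3], and the resulting bound is a weak form of the Shapley–Folkman–Starr estimate (cf. [4]). Our contribution is to combine these into a short direct proof.

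The notation is as follows. In a metric space, $B_r(x)$ is the closed ball with center $x$ and radius $r$, and for nonempty sets $A,C$,

$$\mathbb{D}(A,C):=\sup_{z\in A}\operatorname{dist}(z,C),\qquad \mathbb{H}(A,C):=\max\{\mathbb{D}(A,C),\mathbb{D}(C,A)\}.$$

We write $\mathfrak{C}_n$ for the family of nonempty compact subsets of Euclidean $\mathbb{R}^n$. For $A\in\mathfrak{C}_n$ we put $\|A\|:=\max_{y\in A}\|y\|$ and $\sigma(u,A):=\max_{y\in A}\langle u,y\rangle$. A statement depending on the sample size $N$ holds *eventually* if, with probability one (w.p. 1), it holds for all sufficiently large $N$.

## 2. Proof of the uniform LLN for set-valued mappings

Fix a metric space $(\mathcal{X},\rho)$, a probability space $(\Omega,\mathcal{F},P)$, and a mapping $\mathcal{A}:\mathcal{X}\times\Omega\to\mathfrak{C}_n$ that is measurable in $\omega$ for each $x$. Its iid realizations are $\mathcal{A}_i(x):=\mathcal{A}(x,\omega_i)$, where $\omega_1,\omega_2,\dots$ are independent with law $P$. For $\delta>0$ put

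$$\Delta_\delta(x,\omega):=\sup_{x'\in B_\delta(x)}\mathbb{D}\big(\mathcal{A}(x',\omega),\mathcal{A}(x,\omega)\big).$$

Upper semicontinuity of $\mathcal{A}(\cdot,\omega)$ at $x$ means that $\Delta_\delta(x,\omega)\to0$ as $\delta\downarrow0$. We take $\Delta_\delta(x,\cdot)$ to be measurable, as is done tacitly in [10, (2.7) and (2.12)]. These conventions are discussed in Remark 2.

The expectation of a random set is the set of expectations of its integrable selections. We use its basic description (e.g., [7, Section 2.1]; a proof is recalled in Remark 3). If $C:\Omega\to\mathfrak{C}_n$ is measurable and $\mathbb{E}\|C\|<\infty$, then $\mathbb{E}[\operatorname{conv}C]$ is nonempty, convex and compact, and

$$\sigma\big(u,\mathbb{E}[\operatorname{conv}C]\big)=\mathbb{E}\big[\sigma(u,C)\big],\qquad u\in\mathbb{R}^n. \tag{2.1}$$

Finally, define

$$\mathcal{S}_N(x):=N^{-1}\sum_{i=1}^N\mathcal{A}_i(x),\qquad \mathcal{E}(x):=\mathbb{E}\big[\operatorname{conv}\mathcal{A}(x,\cdot)\big],$$

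and let $\mathcal{S}_N^r(x)$ and $\mathcal{E}^r(x)$ be the unions of $\mathcal{S}_N(x')$ and $\mathcal{E}(x')$, respectively, over $x'\in B_r(x)$.

**Theorem 1** (Shapiro and Xu). *In the above setting, assume that:*

(i) *$\mathcal{X}$ is compact;*

(ii) *$\|\mathcal{A}(x,\omega)\|\leqslant\kappa(\omega)$ for all $x$ and $\omega$, where $\kappa$ is integrable;*

(iii) *for each $x$, the multifunction $\mathcal{A}(\cdot,\omega)$ is upper semicontinuous at $x$ for almost every $\omega$, the null set being allowed to depend on $x$.*

*Then $\mathcal{E}:\mathcal{X}\to\mathfrak{C}_n$ is well defined and upper semicontinuous, and w.p. 1, for every $r>0$,*

$$\sup_{x\in\mathcal{X}}\mathbb{D}\big(\mathcal{S}_N(x),\mathcal{E}^r(x)\big)\to0
\quad\text{and}\quad
\sup_{x\in\mathcal{X}}\mathbb{D}\big(\mathcal{E}(x),\mathcal{S}_N^r(x)\big)\to0
\quad\text{as }N\to\infty. \tag{2.2}$$

**Proof.** By (ii), each $\mathcal{E}(x)$ is nonempty, convex and compact. Let

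$$G:=\{(x,y):y\in\mathcal{E}(x)\},\qquad G_N:=\{(x,y):y\in\mathcal{S}_N(x)\},$$

and give $\mathcal{X}\times\mathbb{R}^n$ the metric $\max\{\rho(x,x'),\|y-y'\|\}$.

*Step 1. A point $(x,y)\notin G$ has an open neighborhood that misses $G$ and eventually misses $G_N$.*

Choose a unit vector $u$ and a number $c$ with $\sigma(u,\mathcal{E}(x))<c<\langle u,y\rangle$. Since $0\leqslant\Delta_\delta\leqslant2\kappa$, condition (iii), dominated convergence and (2.1) give a $\delta>0$ for which

$$g(\omega):=\sigma\big(u,\mathcal{A}(x,\omega)\big)+\Delta_\delta(x,\omega)$$

has $\mathbb{E}g<c$. For every $x'\in B_\delta(x)$, the function $\langle u,\cdot\rangle$ is at most $g(\omega)$ on $\mathcal{A}(x',\omega)$, and hence on its convex hull. It is therefore at most $\mathbb{E}g$ on $\mathcal{E}(x')$ and at most $N^{-1}\sum_{i\leqslant N}g(\omega_i)$ on $\mathcal{S}_N(x')$. This average does not depend on $x'$, and by the LLN it is eventually less than $c$. So the neighborhood $\{(x',y'):\rho(x',x)<\delta,\ \langle u,y'\rangle>c\}$ has the required property.

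*Step 2. Every neighborhood of a point $(x,y)\in G$ eventually meets $G_N$.*

Write $y=\mathbb{E}a$ with $a(\omega)\in\operatorname{conv}\mathcal{A}(x,\omega)$, and put $a_i:=a(\omega_i)$ and $\kappa_i:=\kappa(\omega_i)$. By the LLN, w.p. 1 the averages of the $a_i$ tend to $y$ and those of the $\kappa_i$ tend to $\mathbb{E}\kappa$. Fix such a sample. Then $\kappa_N=o(N)$, and so $\max_{i\leqslant N}\kappa_i=o(N)$.

Starting from $s_0:=0$, let $b_i$ minimize $\langle s_{i-1},\cdot\rangle$ over $\mathcal{A}_i(x)$, and set $s_i:=s_{i-1}+b_i-a_i$. Since $a_i\in\operatorname{conv}\mathcal{A}_i(x)$, we have $\langle s_{i-1},b_i-a_i\rangle\leqslant0$. Hence $\|s_i\|^2\leqslant\|s_{i-1}\|^2+4\kappa_i^2$, and

$$\|s_N\|^2\leqslant4\Big(\max_{i\leqslant N}\kappa_i\Big)\sum_{i\leqslant N}\kappa_i=o(N^2).$$

Thus the points $N^{-1}\sum_{i\leqslant N}b_i=N^{-1}\sum_{i\leqslant N}a_i+s_N/N$ of $\mathcal{S}_N(x)$ tend to $y$.

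*Step 3. One finite cover.*

The compact set $K:=\mathcal{X}\times\{y:\|y\|\leqslant\mathbb{E}\kappa+1\}$ contains $G$, and by the LLN it eventually contains $G_N$. Let $\varepsilon>0$. By Steps 1 and 2, each point of $K$ has a nonrandom open neighborhood $W$, of diameter at most $\varepsilon$, such that eventually $W$ meets $G_N$ if and only if it meets $G$. Finitely many of these neighborhoods cover $K$. Eventually $G_N$ and $G$ meet exactly the same members of this cover, and so $\mathbb{H}(G_N,G)\leqslant\varepsilon$. Taking $\varepsilon=1,\frac12,\frac13,\dots$, we obtain

$$\mathbb{H}(G_N,G)\to0\quad\text{w.p. 1}. \tag{2.3}$$

If $\mathbb{H}(G_N,G)<\varepsilon\leqslant r$, then for each point $(x,y)$ of either graph the other graph has a point $(x',y')$ with $x'\in B_r(x)$ and $\|y-y'\|<\varepsilon$. Both suprema in (2.2) are then at most $\varepsilon$, which proves (2.2).

Finally, $G$ is closed by Step 1. If $x_k\to x$ and $y_k\in\mathcal{E}(x_k)$, then all cluster points of the bounded sequence $y_k$ lie in $\mathcal{E}(x)$, so $\operatorname{dist}(y_k,\mathcal{E}(x))\to0$. Thus $\mathcal{E}$ is upper semicontinuous. □

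**Remark 1.** When $\mathcal{X}$ is a single point, (2.3) is the Artstein–Vitale theorem. Also, independence was used only through the LLN for one integrable function at a time. The same proof therefore applies to stationary ergodic samples with marginal law $P$.

**Remark 2.** In [10] the iid property is worded for each $x$ separately. This cannot be meant literally. Let $\mathcal{X}=[0,1]$ and $\mathcal{A}\equiv\{0\}$. Take one uniform variable $U$, and for all $i$ put $\mathcal{A}_i(U):=[0,1]$ and $\mathcal{A}_i(x):=\{0\}$ for $x\neq U$. For each fixed $x$ these are iid copies of $\{0\}$, yet $\mathcal{S}_N(U)=[0,1]$ for all $N$.

The proof in [10], at its equation (2.12), also uses that the local suprema $\Delta_{\delta,i}(x)$ of the $\mathcal{A}_i$ are iid copies of $\Delta_\delta(x,\cdot)$. Our sampling model ensures this. Our proof also works if only this property and the pointwise one are assumed, with three changes:

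- Apply the LLN to the two terms of $g$ separately.
- Replace $\kappa_i$ by $\|\mathcal{A}_i(x_0)\|+\Delta_{d,i}(x_0)$, where $x_0$ is fixed and $d>\operatorname{diam}\mathcal{X}$, and use the radius $3\mathbb{E}\kappa+1$ in $K$.
- Choose the selection $a$ on the space $\mathfrak{C}_n$ equipped with the law of $\mathcal{A}(x,\cdot)$. By (2.1), this leaves $\mathcal{E}(x)$ unchanged.

As for $\Delta_\delta(x,\cdot)$, measurability with respect to the completion of $\mathcal{F}$ is enough. For compact $\mathcal{X}$ and jointly measurable $\mathcal{A}$, it follows from the measurable projection theorem.

**Remark 3.** The description of $\mathbb{E}[\operatorname{conv}C]$ quoted at (2.1) involves neither samples nor parameters, and its standard proof is short. Put $w:=1+\|C\|$. The functions $a/w$, with $a$ a measurable selection of $\operatorname{conv}C$, form a bounded closed convex subset of the Hilbert space $L^2(w\,dP;\mathbb{R}^n)$. This subset is weakly compact. Its image under the continuous linear map $b\mapsto\int bw\,dP$ is $\mathbb{E}[\operatorname{conv}C]$, which is therefore convex and compact. The inequality $\leqslant$ in (2.1) is immediate. A measurable maximizer of $\langle u,\cdot\rangle$ over $C(\omega)$, which exists by [9, Theorem 14.37], gives equality and nonemptiness.

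## 3. Application to stochastic optimization

The graph form (2.3) leads directly to the known consistency of sample average approximations of generalized equations (cf. [8] and [10, Section 4]).

**Corollary 1.** *Under the assumptions of Theorem 1, let $\mathcal{N}:\mathcal{X}\rightrightarrows\mathbb{R}^n$ have a closed graph. Then the following holds w.p. 1: if $0\in\mathcal{S}_N(x_N)+\mathcal{N}(x_N)$ for all large $N$, then every cluster point $\bar x$ of the sequence $x_N$ satisfies $0\in\mathcal{E}(\bar x)+\mathcal{N}(\bar x)$.*

**Proof.** Fix a sample for which (2.3) holds, and choose $y_N\in\mathcal{S}_N(x_N)$ with $-y_N\in\mathcal{N}(x_N)$. Since $G$ is compact, a subsequence of $(x_N,y_N)$ converges to a point $(\bar x,\bar y)\in G$. Since the graph of $\mathcal{N}$ is closed, $-\bar y\in\mathcal{N}(\bar x)$. □

In the application to stationary points in [10], $\mathcal{N}$ is the normal cone mapping of a convex compact set $\mathcal{X}\subset\mathbb{R}^n$, and $\mathcal{A}$ is the generalized gradient of a Clarke regular random function with an integrable Lipschitz constant.
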